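\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{A Short Proof of the Decode-and-Forward Theorem for Lossy Source Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint source-channel decode-and-forward theorem of G\"und\"uz, Erkip, Goldsmith and Poor is revisited. It gives an achievable distortion for a finite-alphabet memoryless source and relay channel, with side information at the relay and the destination. A short, self-contained proof is presented, which covers the input cost constraints and the case of equality in the rate conditions. The quantized source block, the current source input and the next relay input are treated as one random variable, which all three terminals sample with the same random rule. No quantization rate, binning or typicality is needed. The only tools are the law of large numbers and the finite form of the Poisson matching lemma, which is proved by one integral. With the published continuous form of that lemma, the argument also covers the quadratic Gaussian case without destination side information.
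\end{abstract}

\section{Introduction}

A sensor that relays for its neighbor often measures the same phenomenon as that neighbor. It then learns about the data in two ways, by listening and by sensing. Classical decode-and-forward (DF) relaying \cite{CE} uses only the first. G\"und\"uz, Erkip, Goldsmith and Poor \cite{GEGP08} proposed joint source-channel DF (jDF) for lossy transmission, which uses both. Their main result, \cite[Theorem III.1]{GEGP08}, says that a quantized source can be delivered if the relay and the destination each obtain from the channel as much information as their own side information lacks.

That theorem is stated in \cite{GEGP08} without proof, with a reference to the lossless scheme of \cite{GE07}. This scheme bins the source once for each receiver and uses backward decoding. A later proof for the lossless problem \cite[Appendix A]{GEGP12} removes the binning by combining Tuncel's joint decoder \cite{Tuncel} with Carleial's sliding window \cite{Carleial}. The simplest route to the lossy theorem that we know of in the literature is to add a quantizer to this proof, as is done for broadcast channels in \cite{NTG}. It requires a quantization codebook, two superimposed channel codebooks, and covering, conditional typicality and packing arguments.

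Another line of work replaces covering and packing by correlated sampling. Building on \cite{LE}, Li and Anantharam \cite{LA} introduced the Poisson matching lemma for this purpose. They sample a source description together with a channel input in point-to-point transmission, and Rowan, Phan and Khisti \cite{RPK} do so with side information at the receivers. Liu and Li \cite{LL} extend the method to acyclic networks, including relays with unlimited look-ahead, by comparing the actual system with an ideal one. The lemma, the joint sampling and this comparison are all borrowed here, as is the schedule of \cite{Carleial}.

In this paper, we obtain a short proof of the jDF theorem from a particular choice of what to sample. In each block the source terminal draws one triple: the quantized source block, its own channel input, and \emph{the relay's input for the next block}. The relay and the destination repeat the draw from their own conditional distributions. As long as the relay sends what was drawn for it, the blocks are independent and have exactly the target distribution. The two conditions of the theorem then come from one likelihood ratio bound, applied once for each receiver.

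\section{System Model}\label{s:model}

We use the model of \cite{GEGP08}. All alphabets are finite, except in Section \ref{s:gauss}. The triples $(S_{1,t},S_{2,t},S_{3,t})$, $t=1,\ldots,m$, are independent and identically distributed (i.i.d.) with law $P_{S_1S_2S_3}$. The source terminal knows $S_1^m$, the relay knows $S_2^m$, and the destination knows $S_3^m$. They share $n$ uses of a memoryless channel $P_{Y_1Y|X_1X_2}$. Its inputs $X_1$ and $X_2$ come from the source terminal and the relay, and its outputs $Y_1$ and $Y$ go to the relay and the destination.

A code consists of deterministic maps
\begin{gather*}
X_1^n=f_1(S_1^m),\qquad \hat S_1^m=g(Y^n,S_3^m),\\
X_{2,t}=f_{2,t}(Y_{1,1},\ldots,Y_{1,t-1},S_2^m),\quad 1\le t\le n.
\end{gather*}
We are given a distortion measure $d:\mathcal S_1\times\hat{\mathcal S}_1\to[0,\infty)$ with largest value $d_{\max}$, input costs $\gamma_i:\mathcal X_i\to[0,\infty)$, and a rational number $b>0$ of channel uses per source sample.

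\begin{defn}
A distortion $D$ is \emph{achievable} for $(b,\Gamma_1,\Gamma_2)$ if for every $\epsilon>0$ there are codes with arbitrarily large $m$ and $n=bm$ such that
\begin{align*}
\frac1n\sum_{t=1}^n E[\gamma_i(X_{i,t})]&\le\Gamma_i,\quad i=1,2,\\
\frac1m\sum_{t=1}^m E[d(S_{1,t},\hat S_{1,t})]&\le D+\epsilon .
\end{align*}
\end{defn}

Subtracting $\min_x\gamma_i(x)$ from both $\gamma_i$ and $\Gamma_i$ does not change the problem. We may therefore assume that each transmitter has an \emph{idle} letter of cost zero.

\section{Joint Source-Channel Decode-and-Forward by Sampling}\label{s:main}

The scheme works in blocks. The source terminal chooses the relay's input one block ahead, and the relay learns this choice in time to send it. The destination decodes each choice from two consecutive blocks. We prove the following result.

\begin{thm}[\cite{GEGP08}]\label{t:main}
Let $Z$ take values in a finite set $\mathcal Z$, and consider a joint distribution
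\begin{equation}\label{e:law}
P=P_{S_1S_2S_3}\,P_{Z|S_1}\,P_{X_1X_2}\,P_{Y_1Y|X_1X_2}.
\end{equation}
The distortion $D$ is achievable for $(b,\Gamma_1,\Gamma_2)$ if, under $P$,
\begin{enumerate}
\item $E[d(S_1,h(Z,S_3))]\le D$ for some $h:\mathcal Z\times\mathcal S_3\to\hat{\mathcal S}_1$,
\item $E[\gamma_i(X_i)]\le\Gamma_i$ for $i=1,2$, and
\item the following two inequalities hold:
\begin{align}
I(S_1;Z|S_2)&\le b\,I(X_1;Y_1|X_2),\label{e:c1}\\
I(S_1;Z|S_3)&\le b\,I(X_1,X_2;Y).\label{e:c2}
\end{align}
\end{enumerate}
\end{thm}

The Markov chain $Z-S_1-(S_2,S_3)$ is part of (\ref{e:law}). The further hypothesis $|\mathcal Z|\le|\mathcal S_1|+2$ of \cite{GEGP08} is not needed. Our codes meet the cost constraints for every realization, and hence on average.

\subsection{The Sampling Rule}

Attach independent exponential random variables $T_u$ of mean one to the elements of a finite set $\mathcal U$. For each distribution $p$ on $\mathcal U$ let
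\[
F(p)=\mathop{\rm arg\,min}_{u:\,p(u)>0}\ \frac{T_u}{p(u)},
\]
with ties broken in a fixed order. We call the random map $F$ a \emph{sampler}. The next lemma is the finite case of the Poisson matching lemma \cite{LA}. The computation that proves it can also be found in \cite{AS}.

\begin{lem}\label{l:match}
$F(p)$ has distribution $p$. If $p(u)>0$, then for every distribution $q$ on $\mathcal U$,
\[
\Pr\{F(q)\ne u\mid F(p)=u\}\le\min\{1,\,p(u)/q(u)\}.
\]
\end{lem}

\begin{IEEEproof}
The bound is trivial if $q(u)=0$. Otherwise put $\lambda_v=\max\{p(v)/p(u),\,q(v)/q(u)\}$, so that $\lambda_u=1$. Up to a null event, $F(p)=F(q)=u$ means that $T_v>\lambda_vT_u$ for all $v\ne u$. This has probability
\[
\int_0^\infty e^{-t\sum_v\lambda_v}\,dt=\frac1{\sum_v\lambda_v}.
\]
For $q=p$ the value is $p(u)$, which proves the first claim. In general $\sum_v\lambda_v\le 1/p(u)+1/q(u)$, so the conditional probability of $F(q)=u$ is at least $(1+p(u)/q(u))^{-1}\ge1-p(u)/q(u)$.
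\end{IEEEproof}

\subsection{The Code}

Fix an integer $B\ge2$. For large $m$ and $n=bm$ put
\[
k=\Big\lfloor\frac m{B+2}\Big\rfloor,\qquad \ell=\Big\lfloor\frac n{B+1}\Big\rfloor .
\]
Cut the first $Bk$ source samples into $B$ blocks of length $k$, and the first $B\ell$ channel uses into $B$ blocks of length $\ell$. Both transmitters idle afterwards. Blocks are written in bold. For blocks, $P(\cdot|\cdot)$ denotes the product of the single-letter conditional distributions of (\ref{e:law}) indicated by the arguments. Conditional distributions given null events are fixed arbitrarily.

The terminals share independent samplers $F_1,\ldots,F_B$ on $\mathcal U=\mathcal Z^k\times\mathcal X_1^\ell\times\mathcal X_2^\ell$, and an independent first relay block $\bX_{2,1}$ with i.i.d.\ $P_{X_2}$ letters. This shared randomness will be fixed at the end. For $u=(\bz,\bx_1,\bx_2)\in\mathcal U$, define one distribution for each terminal:
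\begin{align*}
p_j(u)&=P(\bz|\bS_{1,j})\,P(\bx_1|\bX_{2,j})\,P(\bx_2),\\
r_j(u)&=P(\bz|\bS_{2,j})\,P(\bx_1|\bX_{2,j},\bY_{1,j})\,P(\bx_2),\\
q_j(u)&=P(\bz|\bS_{3,j})\,P(\bx_1|\bX_{2,j},\bY_{j})\,P(\bx_2|\bY_{j+1}).
\end{align*}

\emph{Source terminal.} In block $j\le B$ it computes
\[
U_j=(\bZ_j,\bX_{1,j},\bX_{2,j+1})=F_j(p_j)
\]
and sends $\bX_{1,j}$.

\emph{Relay.} In block $j\le B$ it sends its estimate of $\bX_{2,j}$. After block $j<B$ it estimates $U_j$, and with it $\bX_{2,j+1}$, by $F_j(r_j)$.

\emph{Destination.} For $j=1,\ldots,B-1$ in turn, it estimates $U_j$ by $F_j(q_j)$. It then applies $h$ letter by letter to its estimate of $\bZ_j$ and to $\bS_{3,j}$. For all other source samples it outputs a fixed letter.

In forming $r_j$ or $q_j$, each receiver uses its own estimate of $\bX_{2,j}$. Finally, transmitter $i$ obeys a \emph{cost cap}: it idles instead of sending any letter that would take its total cost above $n\Gamma_i$. The cost constraints therefore always hold.

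\subsection{Proof of Theorem \ref{t:main}}\label{ss:proof}

Write the channel outputs as a function of the inputs and of i.i.d.\ noise. Alongside the code we run an \emph{ideal system} with the same sources, noise and shared randomness. In it both receivers are told the true $\bX_{2,j}$, and there is no cost cap. Steps 1 and 2 concern this system. Limits are taken as $m\to\infty$ with $B$ fixed, so that
\[
\ell/k\to b'=b\,\frac{B+2}{B+1}>b .
\]

\emph{Step 1: the blocks have the target law.} Suppose that $\bX_{2,j}$ has i.i.d.\ $P_{X_2}$ letters and is independent of the earlier blocks, as is true for $j=1$. The sources, the sampler and the noise of block $j$ are fresh. By Lemma \ref{l:match}, given the earlier blocks, $\bX_{2,j}$ and the sources of block $j$, the triple $U_j$ has law $p_j$.

The first two factors of $p_j$ now show that block $j$ consists of $k$ copies of $(S_1,S_2,S_3,Z)$ and $\ell$ copies of $(X_1,X_2,Y_1,Y)$ under (\ref{e:law}), independent of each other and of the earlier blocks. The third factor gives our supposition for $j+1$. By induction, this description holds for every block.

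\emph{Step 2: both receivers find $U_j$.} Fix $j<B$, and let $G$ denote all the underlying randomness other than $F_j$. The signals of the ideal system depend on $F_j$ only through $U_j$. Thus $p_j$ is a function of $G$, while $r_j$ and $q_j$ are functions of $(G,U_j)$. Given $G$ and $U_j=u$, the three distributions are fixed, and $F_j$ is conditioned only on $F_j(p_j)=u$. Lemma \ref{l:match} gives
\begin{equation}\label{e:err}
\Pr\{F_j(r_j)\ne U_j\}\le E\Big[\min\Big\{1,\frac{p_j(U_j)}{r_j(U_j)}\Big\}\Big],
\end{equation}
and the same bound with $q_j$ in place of $r_j$. By definition,
\begin{align*}
\log\frac{p_j(U_j)}{r_j(U_j)}
&=\log\frac{P(\bZ_j|\bS_{1,j})}{P(\bZ_j|\bS_{2,j})}\\
&\quad-\log\frac{P(\bX_{1,j}|\bX_{2,j},\bY_{1,j})}{P(\bX_{1,j}|\bX_{2,j})},\\
\log\frac{p_j(U_j)}{q_j(U_j)}
&=\log\frac{P(\bZ_j|\bS_{1,j})}{P(\bZ_j|\bS_{3,j})}\\
&\quad-\log\frac{P(\bX_{1,j}|\bX_{2,j},\bY_{j})}{P(\bX_{1,j}|\bX_{2,j})}\\
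&\quad-\log\frac{P(\bX_{2,j+1}|\bY_{j+1})}{P(\bX_{2,j+1})}.
\end{align*}
By Step 1, each of the five logarithms on the right is a sum of $k$ or $\ell$ bounded i.i.d.\ terms. Since $Z-S_1-(S_2,S_3)$, their means per letter are, in order,
\begin{equation}\label{e:five}
\begin{gathered}
I(S_1;Z|S_2),\quad I(X_1;Y_1|X_2),\\
I(S_1;Z|S_3),\quad I(X_1;Y|X_2),\quad I(X_2;Y).
\end{gathered}
\end{equation}
The law of large numbers and the chain rule give, in probability,
\begin{align}
\frac1k\log\frac{p_j(U_j)}{r_j(U_j)}&\to I(S_1;Z|S_2)-b'I(X_1;Y_1|X_2),\label{e:l1}\\
\frac1k\log\frac{p_j(U_j)}{q_j(U_j)}&\to I(S_1;Z|S_3)-b'I(X_1,X_2;Y).\label{e:l2}
\end{align}

If the right side of (\ref{e:c1}) is positive, then the limit in (\ref{e:l1}) is negative because $b'>b$. The ratio in (\ref{e:err}) then tends to zero in probability, and so the bound tends to zero.

If the right side of (\ref{e:c1}) is zero, then both quantities in the first row of (\ref{e:five}) vanish. They are the expected relative entropies, per letter, between the corresponding factors of $p_j$ and $r_j$. Hence $r_j=p_j$ almost surely, and $F_j(r_j)=U_j$.

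The same two cases apply to $q_j$, using (\ref{e:c2}), (\ref{e:l2}) and the second row of (\ref{e:five}). So both error probabilities tend to zero.

\emph{Step 3: return to the actual code.} In the ideal system, the total cost of transmitter $i$ divided by $n$ tends in probability to $\frac B{B+1}E[\gamma_i(X_i)]$. This is less than $\Gamma_i$ if $\Gamma_i>0$. If $\Gamma_i=0$, the cost is zero almost surely. Let $\mathcal E$ be the event that, in the ideal system, some total cost exceeds its budget $n\Gamma_i$ or some receiver misses some $U_j$ with $j<B$. It is a union of $2B$ events of vanishing probability, so $\Pr\{\mathcal E\}\to0$.

Outside $\mathcal E$ the actual system coincides with the ideal one. Indeed, they can first differ only when a cap is triggered or a receiver uses a wrong $\bX_{2,j}$, and either occurrence implies $\mathcal E$. By Step 1 and condition 1), the expected average distortion is therefore at most
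\[
D+d_{\max}\Big(\Pr\{\mathcal E\}+1-\frac{(B-1)k}m\Big)\ \to\ D+\frac{3d_{\max}}{B+2}.
\]
Choose $B$, and then $m$, large enough that this bound is at most $D+\epsilon$. Some value of the shared randomness does at least as well as the average. Fixing that value gives a deterministic code with $n=bm$, which meets the cost constraints because of the cap. \hfill$\blacksquare$

\section{The Quadratic Gaussian Case}\label{s:gauss}

In \cite{GEGP08} the theorem is also applied to a continuous model, and the same code serves there. Let $S_1$ and $S_2$ be jointly Gaussian with zero means, unit variances and correlation $\rho$. Let $S_3$ be constant, $b=1$, $d(s,\hat s)=(s-\hat s)^2$, $\gamma_i(x)=x^2$ and $\Gamma_i=P_i>0$. The channel is
\[
Y_1=\sqrt\alpha\,X_1+N_1,\qquad Y=X_1+\sqrt\beta\,X_2+N,
\]
where $\alpha,\beta\ge0$ and $N_1,N$ are independent standard Gaussian noises.

For this section only, we cite the continuous form of Lemma \ref{l:match} \cite[Definition 1 and Lemma 2]{LA}. On a Euclidean space there is a random map $F$, built from a Poisson process, such that $F(p)$ has density $p$ for every probability density $p$. Moreover, let $V$ be independent of $F$, let $U=F(p(\cdot|V))$, and let $A$ be conditionally independent of $F$ given $(V,U)$. Then for every conditional density $q$, almost surely,
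\begin{equation}\label{e:pml}
\Pr\{F(q(\cdot|A))\ne U\mid V,U,A\}\le\frac{p(U|V)}{p(U|V)+q(U|A)}.
\end{equation}

\begin{thm}\label{t:gauss}
In this model, the distortion $\sigma^2/(1+\sigma^2)$ is achievable whenever $\sigma^2>0$ and some $\xi\in[0,1]$ satisfy
\begin{align}
(1-\rho^2)/\sigma^2&\le(1-\xi^2)\alpha P_1,\label{e:g1}\\
1/\sigma^2&\le P_1+\beta P_2+2\xi\sqrt{\beta P_1P_2}.\label{e:g2}
\end{align}
\end{thm}

Optimizing over $\sigma^2$ and $\xi$ gives the distortion $D_{jDF}$ of \cite{GEGP08}.

\begin{IEEEproof}
First let $\xi<1$. Take $Z=S_1+W$ with independent $W\sim\mathcal N(0,\sigma^2)$. Take $(X_1,X_2)$ centered Gaussian with variances $P_1,P_2$ and correlation $\xi$. Applying $x\mapsto\frac12\log(1+x)$ to both sides of (\ref{e:g1}) and (\ref{e:g2}) gives exactly (\ref{e:c1}) and (\ref{e:c2}).

Now $p_j$, $r_j$ and $q_j$ are nondegenerate Gaussian densities. The bound (\ref{e:err}) follows from (\ref{e:pml}) with $V=(\bS_{1,j},\bX_{2,j})$ and with $A$ the collection of all signals of the ideal system. The required conditional independence holds because $V$ is a function of $G$, and $A$ is a function of $(G,U_j)$. The log-likelihood ratios and the costs are quadratic in Gaussian variables, so the law of large numbers still applies. Hence $\Pr\{\mathcal E\}\to0$ as before.

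It remains to deal with the unbounded distortion. Let $h_L(z)$ be $z/(1+\sigma^2)$ clipped to $[-L,L]$, and let the fixed output letter be $0$. By the Cauchy--Schwarz inequality, $\mathcal E$ contributes at most
\[
\big(E[(|S_1|+L)^4]\,\Pr\{\mathcal E\}\big)^{1/2}\to0
\]
to the average distortion. The distortion is thus asymptotically at most $E[(S_1-h_L(Z))^2]+3/(B+2)$. By dominated convergence this tends to $\sigma^2/(1+\sigma^2)$ as $L,B\to\infty$.

If $\xi=1$, then (\ref{e:g1}) forces $\rho^2=1$. Every larger value of $\sigma^2$ then satisfies both conditions with some $\xi<1$, and the set of achievable distortions is closed.
\end{IEEEproof}

\section{Comparison and Discussion}

We first compare the proof with the route through \cite{GEGP12} and \cite{NTG} described in the introduction. Both keep the block schedule and the comparison with error-free relaying. Table \ref{t:comp} lists the differences; the standard lemmas named there can be found in \cite{EK}.

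\begin{table}[t]
\centering
\caption{Ingredients of the two arguments for finite alphabets}\label{t:comp}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{1.7cm}|p{3.1cm}|p{2.5cm}|}
\hline
Task & Sliding window with a quantizer & Section \ref{s:main}\\
\hline
Random code & Quantization, relay and superposition codebooks & One sampler per block\\
Rate to choose & Quantization rate & None\\
Encoding & Covering lemma & Cannot fail\\
Joint law of $Z,S_2,S_3$ & Conditional typicality lemma & Exact (Step 1)\\
Decoding & Packing bounds & The bound (\ref{e:err})\\
Distortion & Typical average lemma & An expectation\\
\hline
\end{tabular}
\end{table}

The saving comes from the absence of a message index. In the conventional code an index ties three codewords together. Its rate must be large enough for covering and small enough for packing, and is then eliminated. Here the three sequences are tied together by being one outcome of one sampler. In particular, the relay's next block is statistically independent of the current source block. It still helps the destination, by $I(X_2;Y)$ per channel use, because it is part of the outcome to be identified.

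Next, consider equality in the rate conditions. It does not always follow from the strict case by continuity. If $Y_1$ is constant, then (\ref{e:c1}) is never strict, yet for $S_2=S_1$ the theorem promises full cooperation between the transmitters. Our code needs no change in this case. The relay has $r_j=p_j$ and so makes the same draw as the source terminal.

Finally, the general network theorems of \cite{LC} and \cite{LL} offer another possible route, after the relay channel is unfolded over the blocks. They leave the choice of auxiliary variables to the user, and their asymptotic statements have strict inequalities. With the triple $U_j$, each decoding step recovers a single variable. The machinery for decoding several variables together, such as the refinement lemma of \cite{LL}, is then unnecessary.

\section{Conclusion}

We have given a self-contained proof of the jDF theorem of \cite{GEGP08} for finite alphabets, with non-strict rate conditions, the exact ratio $n/m=b$, and cost constraints that hold for every realization. All three terminals apply one sampling rule to a triple that includes the relay's next input, and one bound controls the errors of both receivers. With the continuous matching lemma of \cite{LA}, the same code achieves the Gaussian jDF distortion of \cite{GEGP08}.

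\begin{thebibliography}{99}

\bibitem{CE} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 5, 1979.

\bibitem{GEGP08} D. G\"und\"uz, E. Erkip, A. J. Goldsmith and H. V. Poor, ``Lossy source transmission over the relay channel,'' arXiv:0805.2996, 2008.

\bibitem{GE07} D. G\"und\"uz and E. Erkip, ``Reliable cooperative source transmission with side information,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.

\bibitem{GEGP12} D. G\"und\"uz, E. Erkip, A. Goldsmith and H. V. Poor, ``Joint source-channel cooperative transmission over relay-broadcast networks,'' arXiv:1202.5967, 2012.

\bibitem{Tuncel} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 4, 2006.

\bibitem{Carleial} A. B. Carleial, ``Multiple-access channels with different generalized feedback signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, no. 6, 1982.

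\bibitem{NTG} J. Nayak, E. Tuncel and D. G\"und\"uz, ``Wyner--Ziv coding over broadcast channels: Digital schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 4, 2010.

\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.

\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 5, 2021. Numbering as in arXiv:1812.03616.

\bibitem{RPK} J. Rowan, B. Phan and A. Khisti, ``One-shot broadcast joint source-channel coding with codebook diversity,'' arXiv:2601.10648, 2026.

\bibitem{LL} Y. Liu and C. T. Li, ``One-shot coding over general noisy networks,'' arXiv:2402.06021, 2024.

\bibitem{AS} O. Angel and Y. Spinka, ``Pairwise optimal coupling of multiple random variables,'' arXiv:1903.00632, 2019.

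\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{LC} S.-H. Lee and S.-Y. Chung, ``A unified approach for network information theory,'' arXiv:1401.6023, 2014.

\end{thebibliography}

\end{document}
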